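# Bit Complexity of Algorithm Configuration in Pfaffian Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds in data-driven algorithm design say how many instances determine a good hyperparameter. We ask how many digits it takes to write that hyperparameter down. We study the power-mean linkage families of Balcan, Nguyen and Sharma, which tune one exponent together with the weights of $L$ metrics and have polynomial sample complexity.

The answer is a tower of $L-1$ exponentials. We construct one instance with $O(L)$ points and integer distances of size $O(\tau)$ that an open set of parameters clusters perfectly. Yet every rational parameter that reaches $51\%$ accuracy has at least $\exp_{L-1}(\tau)$ bits. Hence, unconditionally, no learner that outputs its parameter in binary runs in elementary time.

The height is optimal along algebraic families of instances with bounded aspect ratio: there, $\exp_{L-1}(\tau^{O(1)})$ bits reproduce any outcome attained on an open set of parameters. This follows from a general bound whose height depends on the number of parameters and not on the length of the Pfaffian chain. By contrast, singly exponential precision suffices for tuning Gaussian graph kernels.

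## 1 Introduction

*Data-driven algorithm design* (Gupta and Roughgarden, 2016) selects an algorithm from a parameterized family by examining past instances. For example, a retailer that clusters its listings every week may have one metric for text, one for images and one for prices. Earlier weeks can be used to choose both the weights of these metrics and the rule for merging clusters.

Balcan, Nguyen and Sharma (2024), henceforth BNS, showed that this joint choice is statistically easy for power-mean linkage. The boundaries between different behaviors of the algorithm are Pfaffian, which gives pseudo-dimension $O(n^4L^2)$ for $n$ points and $L$ metrics. Their learner returns an empirically optimal vector of real numbers. A learner that runs on a computer must also write this vector down.

> *How many bits does a near-optimal hyperparameter need?*

When the boundaries are polynomial, real algebraic geometry gives a bound that is singly exponential in the number of parameters. One might expect the same here. The boundaries contain no nested exponentials, all powers share one exponent, and fixing that exponent at an integer makes the boundaries algebraic. We show instead that each additional metric can cost one more exponential.

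**Technical formulation.** Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=e^{\exp_k(x)}$. A rational vector has *bit length* at most $b$ if each coordinate is a quotient of integers of absolute value at most $2^b$. An *algebraic family* is a finite list of instances with fixed point sets and targets, whose distances are semialgebraic functions of a real number $\tau\to\infty$. The main example is a list whose distances are integer polynomials in $\tau$, so that $\tau$ measures the size of the input numbers.

**Overview of the approach.** For large $\alpha$, the circle $x^\alpha+y^\alpha=2$ is almost a square, and the gap between the two varies exponentially along a side. A merge decision can test which side of this circle a point lies on. We use one such decision to make one weight exponentially larger than another, and then chain the decisions. For the upper bound we show the converse: every level of a tower uses up a degree of freedom of the weights.

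**Contributions.**

- We give a precision bound for systems with one layer of logarithms followed by one layer of exponentials (Theorem 4.3). With $d$ parameters, the tower has height at most $2d+1$, however many exponentials occur.
- For linkage clustering with distances in a fixed positive interval, we sharpen the bound to $\exp_{L-1}(\tau^{O(1)})$ along every algebraic family (Theorem 5.1).
- Our main result is a matching lower bound of $\exp_{L-1}(\tau)$ for every $L\ge2$ (Theorem 5.3). It uses one instance and true metrics, allows all exponents in $[-\infty,\infty]$, and separates accuracy $1$ from accuracy $0.51$.
- For semi-supervised learning with Gaussian kernels, where BNS obtain the same pseudo-dimension bound, we show that $(nL\tau)^{O(L)}$ bits suffice (Proposition 5.6).

The constants in Theorems 4.3 and 5.1 depend on the family. We do not prove an upper bound that is uniform over all integer instances.

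## 2 Related work

**Statistical guarantees.** Balcan et al. (2017) analyze the linkage exponent for a fixed metric. Balcan, Dick and Lang (2020) learn metric weights for linear mixtures of merge functions, and BNS treat the exponent and the weights jointly. Later work applies the Pfaffian framework to linear programming solvers (Prasad and Sharma, 2026) and proves tight bounds in piecewise polynomial settings (Nguyen and Nguyen, 2026). These results bound the number of samples, not the size of the output.

**Computational complexity of configuration.** Balcan, Seiler and Sharma (2024) give output-sensitive tuning algorithms for linear boundaries. The closest work is that of Sharma (2026). He proves that choosing the exponent for one metric so as to obtain a prescribed root split is NP-hard, using distances in $[1,2]$ with exponentially fine offsets. He also shows that independent random distances give polynomially many cluster trees in expectation. Encoding inequalities by forced merges goes back to Balcan et al. (2017), and Sharma also uses guard distances to confine the exponent. We use both ideas. Our lower bound is unconditional and non-elementary, even for integer distances bounded by a constant.

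**Precision in real geometry.** Realizing an order type can require exponentially many bits (Goodman, Pollack and Sturmfels, 1989), and exponentially many suffice for strict polynomial inequalities (Basu, Pollack and Roy, 1996). Towers are easy to force if the exponential function is available as a gate, as in the training problems of Hankala et al. (2023). Linkage offers no such gate. That each level of a tower needs its own growth class is a theme of Rosenlicht (1983). Our upper bound adapts the comparison of rank and valuation in Wilkie's (1996) proof of model completeness.

## 3 Preliminaries

**Linkage families.** An instance consists of $n$ points, distance functions $\delta_1,\dots,\delta_L\ge0$ whose sum is positive on distinct points, and a target clustering. For $\beta$ in the probability simplex $\Delta$, put $\delta_\beta=\sum_i\beta_i\delta_i$. For $\alpha\ne0$, let
$$M_\alpha(r_1,\dots,r_m)=\Big(\frac1m\sum_j r_j^\alpha\Big)^{1/\alpha},\qquad M_{-\infty}=\min,\qquad M_\infty=\max .$$
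This mean lies between its smallest and largest arguments. It is nondecreasing in $\alpha$ and in each argument, and strictly increasing in each argument when $\alpha$ is finite.

The algorithm starts from singletons and repeatedly merges two clusters of least *linkage*. In the family $\mathcal M_1$ of BNS, the linkage is $M_\alpha$ of the smallest and largest $\delta_\beta$-distances between the two clusters, up to a common factor. In $\mathcal M_2$ it is $M_\alpha$ of all these distances. Our results hold for both families. Ties are broken by an arbitrary fixed priority order on pairs of subsets of $\{1,\dots,n\}$.

The utility $u(\alpha,\beta)$ is the fraction of correctly clustered points under the best matching with the target. When the target has two clusters, the output is the split at the root of the tree, whatever the pruning objective.

**Germs.** Let $\mathbb R_{\rm an}$ be the real field with restricted analytic functions, and let $\mathbb R_{\rm an,exp}$ be its expansion by $\exp$. The latter is o-minimal (van den Dries, Macintyre and Marker, 1994). Hence the germs at $+\infty$ of its definable functions of $\tau$ form an elementary extension $\mathcal H$. A first-order statement holds for germs exactly when it holds for their values at all large $\tau$. Every germ has a limit in $[-\infty,\infty]$. Let $K\subset\mathcal H$ be the field of semialgebraic germs.

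For $y\ne0$, let $v(y)$ be the class of $\log|y|$ in the $\mathbb Q$-vector space of germs modulo bounded germs. Up to sign, this is the natural valuation. For germs $y,z\to+\infty$, write $y\ll z$ if $\log y/\log z\to0$. The members of a $\ll$-chain have linearly independent valuations.

For finite $A\subset\mathcal H$, let $\langle A\rangle$ be the set of values at $A$ of $\mathbb R_{\rm an}$-definable functions. This is a real closed field. If it contains $y$, it contains $e^y$ when $y$ is bounded, and $\log y$ when $\log y$ is bounded. The operation $\langle\cdot\rangle$ is a pregeometry, so $\langle A\rangle$ has a basis inside $A$, whose size is denoted $\operatorname{rk}\langle A\rangle$.

We use four published results.

**Fact 3.1** (Valuation inequality; van den Dries, 1997, §5). *For finite $A\subset\mathcal H$, we have $\dim_{\mathbb Q}v(\langle A\rangle\setminus\{0\})\le\operatorname{rk}\langle A\rangle$. In particular, a $\ll$-chain in $\langle A\rangle$ has at most $\operatorname{rk}\langle A\rangle$ members.*

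**Fact 3.2** (Wilkie, 1996, Theorem 5.1). *Let $R$ be a Noetherian ring of definable $C^\infty$ functions on a definable open subset of $\mathcal H^m$. Suppose that $R$ contains the integer polynomials and is closed under partial derivatives. If the zero set of $f\in R$ is nonempty and closed in $\mathcal H^m$, then it contains a nonsingular common zero of some $f_1,\dots,f_m\in R$.*

**Fact 3.3** (Baker and Wüstholz, 1993, special case). *There is an absolute constant $C$ with the following property. If a rational $r>0$ and integers $p,q$ have bit length at most $b$, where $b\ge2$, then $p\log r-q\log2$ is zero or has absolute value at least $e^{-Cb^2}$.*

**Fact 3.4** (Basu, Pollack and Roy, 1996, §4.1). *A solvable system of strict polynomial inequalities in $d$ variables, of degree at most $D\ge2$ and with $b$-bit integer coefficients, has a rational solution of bit length $bD^{O(d)}$.*

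## 4 A general tool for bounding precision

We first isolate the structure that the linkage boundaries share.

**Definition 4.1** (Shallow system). Let $a=(a_1,\dots,a_d)$. A *shallow system* is a finite set of inequalities $G_i(a)>0$, built from finitely many functions
$$\ell_j\in K[a],\qquad P_j\in K[a,\log\ell_1,\log\ell_2,\dots],\qquad G_i\in K[a,\log\ell_1,\log\ell_2,\dots,e^{P_1},e^{P_2},\dots].$$
We require every $\ell_j$ to be among the $G_i$.

The next lemma finds a solution at which the logarithm of every very large quantity is, asymptotically, already present in the system.

**Lemma 4.2.** *A shallow system that is solvable for all large $\tau$ has a solution $a\in\mathcal H^d$ with the following property. Evaluate all functions at $a$, and put*
$$E=\langle\tau,\ a,\ (\log\ell_j)_j,\ (e^{P_j})_j\rangle,\qquad W=\operatorname{span}_{\mathbb Q}\{\log\ell_j,\ P_j\}_j\subset E .$$
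*For every $y\in E$ with $y\gg\tau$, there is $w\in W$ with $w/\log y\to1$.*

*Proof.* **Technical overview.** We choose a nonsingular solution. Nonsingularity bounds the rank of $E$, and Fact 3.1 then leaves room for only one valuation beyond those supplied by $W$.

**Proof details.** Introduce variables $t_i$. On the set where all $\ell_j$ are positive, consider the ring
$$R=K[a,t,(1/\ell_j)_j,(\log\ell_j)_j,(e^{P_j})_j].$$
It is Noetherian and closed under partial derivatives. The function $\sum_i(t_i^2G_i-1)^2$ has a zero. Its zero set is closed, because the $\ell_j$ are among the $G_i$. Fact 3.2 gives a zero $x=(a,t)$ that is a nonsingular solution of a square system of equations from $R$. Each $t_i$ lies in $E$, since $E$ is real closed. For the same reason, $e^w\in E$ for all $w\in W$.

Let $\Gamma$ be the image of $W$ modulo bounded germs, and let $r=\dim\Gamma$. We claim that
$$\operatorname{rk}E\le r+1. \tag{1}$$

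Choose a basis $b=(b_1,\dots,b_\rho)$ of $E$ among its listed generators. Every element of $E$ is $\varphi(b)$ for an $\mathbb R_{\rm an}$-definable $\varphi$. The tuple $b$ lies in no $\mathbb R_{\rm an}$-definable set with empty interior. By cell decomposition, $\varphi$ is therefore $C^1$ near $b$, and two such functions that agree at $b$ agree near $b$. So each $\xi\in\mathcal H^\rho$ defines a map
$$D:E\to\mathcal H,\qquad D(\varphi(b))=\nabla\varphi(b)\cdot\xi ,$$
which obeys the chain rule for $\mathbb R_{\rm an}$-definable $C^1$ functions.

The map $w\mapsto D(e^w)/e^w-Dw$ is $\mathbb Q$-linear on $W$ and vanishes on bounded $w$. Thus $r$ linear conditions on $\xi$ make it vanish on all of $W$. One more condition gives $D\tau=0$. If $\rho>r+1$, some $\xi\ne0$ satisfies all these conditions.

The resulting $D$ vanishes on $K$ and obeys the chain rule for every logarithm and exponential in $R$. Hence $D(f(x))=\nabla f(x)\cdot Dx$ for all $f\in R$, and nonsingularity forces $Dx=0$. Then $D$ vanishes on every generator of $E$, so $\xi=Db=0$. This contradiction proves (1).

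By Fact 3.1, there is a $\ll$-minimal $z\in E$ with $z\to+\infty$. We have $v(z)\notin\Gamma$. Otherwise $\log z=w+O(1)$ for some $w\in W\subset E$, and then $w\ll z$. By (1) and Fact 3.1, the valuations of $E$ therefore form the space $\Gamma+\mathbb Qv(z)$.

For $y\gg\tau$, write $\log y=w+c\log z+O(1)$ with $w\in W$ and $c\in\mathbb Q$. Minimality of $z$ gives $\log z=O(\log\tau)=o(\log y)$, so $w/\log y\to1$. ∎

**Theorem 4.3.** *Suppose that a shallow system in $d$ variables is solvable for all large $\tau$. There is a constant $C$ such that the following hold for all large $\tau$.*

1. *The system has a rational solution of bit length at most $\exp_{2d+1}(\tau^C)$.*
2. *Suppose also that $P_j=a_1\log\ell_j$ for all $j$, that the $\ell_j$ do not involve $a_1$, and that at all solutions they lie in a fixed compact subinterval of $(0,\infty)$. Then bit length $\exp_{d-1}(\tau^C)$ suffices.*

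*Proof.* Take $a$, $E$ and $W$ from Lemma 4.2. Choose $B\in E$ larger than $\tau$ and than the absolute values of all coefficients and of all $a_i$, $1/G_i$, $\log\ell_j$ and $e^{P_j}$.

There is a constant $c$ such that moving $a$ by $\eta\le B^{-c}$ changes each $G_i$ by at most $B^c\eta$. To see this, bound in turn the changes in $\ell_j$, $\log\ell_j$, $P_j$, $e^{P_j}$ and $G_i$. Each step loses a fixed power of $B$. Since $G_i\ge1/B$, rounding $a$ gives a rational solution of bit length $O(\log B)$. It remains to bound $B$.

Put $y_0=B$. As long as $y_k\gg\tau$, choose $y_{k+1}\in W$ with $y_{k+1}/\log y_k\to1$. Then $y_{k+1}\ll y_k$, so by Fact 3.1 the process stops, at some $y_m\le\tau^{O(1)}$. Eventually $3y_k\le e^{3y_{k+1}}$, and so
$$B\le\exp_m(\tau^{O(1)}).$$
It suffices to show that $m\le2d+2$ in part 1 and $m\le d$ in part 2. We may assume that $m\ge1$.

For part 1, the field $F=\langle\tau,a\rangle$ has rank at most $d+1$. By Fact 3.1, at most $d+1$ of the $v(\ell_j)$ span the others. Adjoin the logarithms of these $\ell_j$. Every other $\log\ell_j$ differs from a rational combination of them by the bounded logarithm of an element of $F$, which lies in $F$. We obtain a field of rank at most $2d+2$ that contains $W$. It contains the chain $\tau\ll y_{m-1}\ll\dots\ll y_1$, so $m\le2d+2$.

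For part 2, let $F=\langle\tau,a_2,\dots,a_d\rangle$, which has rank at most $d$. Each $\log\ell_j$ is bounded and so lies in $F$. After dropping bounded terms, each of $y_1,\dots,y_m$ is $a_1$ times an element of $F$. Hence $F$ contains the chain
$$\tau\ll y_{m-1}/y_m\ll\dots\ll y_1/y_m,$$
and $m\le d$. ∎

## 5 Applications

### 5.1 Data-driven agglomerative hierarchical clustering

Call a list of cluster trees, one for each instance, *stable* if it is produced throughout a nonempty open subset of $(\mathbb R\setminus\{0\})\times\Delta$. Some such restriction is needed in an upper bound, since other outcomes may occur only at irrational parameters.

#### 5.1.1 Upper bound

**Theorem 5.1.** *Fix an algebraic family with $L$ distance functions, whose distances between distinct points lie in a fixed compact subinterval of $(0,\infty)$. There is a constant $C$ such that, for all large $\tau$, every stable list of trees is produced by a rational parameter of bit length at most $\exp_{L-1}(\tau^C)$. Without the assumption on the distances, the same holds with $\exp_{2L+1}(\tau^C)$.*

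*Proof.* Use the $d=L$ variables $\alpha,\beta_1,\dots,\beta_{L-1}$. Let the $\ell_j$ be the $\delta_\beta$-distances of all pairs in all instances, and put $P_j=\alpha\log\ell_j$. The trees are determined by the sign of $\alpha$ and the signs of finitely many functions $\sum_jc_j\ell_j^\alpha$, where the $c_j$ are rational and independent of $\tau$.

For fixed $\tau$, these functions are analytic on the connected set $\mathbb R\times\operatorname{int}\Delta$. So a stable list is produced at an interior point where only the identically zero functions vanish. The signs of the other functions at that point, the sign of $\alpha$ and the inequalities $\beta_i>0$ and $\ell_j>0$ form a shallow system. All its solutions produce the same list.

Only finitely many systems arise in this way. By o-minimality, each is solvable either for all large $\tau$ or for no large $\tau$. Apply Theorem 4.3 to those of the first kind. ∎

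Rescaling an instance does not change its trees, so the first bound covers every algebraic family of bounded aspect ratio.

#### 5.1.2 Encoding comparisons in one instance

A *comparison* is an inequality
$$M_\alpha(\lambda(\beta),\lambda'(\beta))<M_\alpha(\mu(\beta),\mu'(\beta)),$$
where $\lambda,\lambda',\mu,\mu':\Delta\to[0.9,1.1]$ are affine. It holds *weakly* if it holds with $\le$.

Given $T$ comparisons, we build an instance with $n=254T+1$ points. It has two sets $X,Z$ of $125T$ points each and an outlier $o$. For each comparison $t$ it has two *anchors* $a_t,a_t'$ and two *probes* $p_t,q_t$. Fix distinct points $\xi_1,\xi_2\in X$ and a point $\zeta\in Z$.

| Pair | Distance |
|---|---|
| within $X$; within $Z$; $a_ta_t'$ | $80$ |
| $p_ta_t,\ p_ta_t',\ q_ta_t,\ q_ta_t'$ | $100\lambda_t,\ 100\lambda_t',\ 100\mu_t,\ 100\mu_t'$ |
| $X$ to a probe; probes with different indices | $120$ |
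| $\xi_1\zeta$ and $\xi_2\zeta$ | $130$ and $141$ |
| other pairs from $X$ to $Z$; $X$ to an anchor | $140$ |
| $o$ to $Z$ or to any $p_t$ | $142$ |
| $o$ to any other point | $140$ |
| all remaining pairs | $130$ |

Let $\delta_i$ be this table evaluated at the $i$-th vertex of $\Delta$. Then $\delta_\beta$ is the table evaluated at $\beta$. All entries lie in $[80,142]$, so every $\delta_i$ is a metric. The target consists of $X\cup\{o,q_1,\dots,q_T\}$ and its complement.

**Lemma 5.2.** *This instance has the following properties.*

1. *If $\alpha\ge300\log n$ and every comparison holds, then $u(\alpha,\beta)=1$.*
2. *If $u(\alpha,\beta)\ge0.51$, then $\alpha\in(90,\infty]$ and every comparison holds weakly. Moreover, if comparison $t$ is tied, then merging $\{a_t,a_t'\}$ with $p_t$ has priority over merging it with $q_t$.*

*Proof.* **Technical overview.** Each anchor pair captures one of its probes, and the other probe joins $X$. If any $p_t$ joins $X$, it keeps the outlier away, and $X$ merges with $Z$ below the root.

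**Proof details.** If $X\cup Z$ lies on one side of the root, then $u\le1-125T/n<0.51$. Call this outcome *failure*. For every $\alpha$, the algorithm begins by forming $X$, $Z$ and the anchor pairs, since all other distances are at least $90$.

*Small exponents.* Let $\alpha\le90$. Since $(130/140)^{90}+(141/140)^{90}<2$, we have $M_\alpha(130,141)<140$. Suppose that $o$ is still a singleton and that $U\supseteq X$ and $V\supseteq Z$ are distinct clusters. One distance between $U$ and $V$ is $130$, one is $141$, and the rest are at most $140$.

Their linkage is therefore below $140$. For $\mathcal M_1$, and for $\alpha=-\infty$, this follows from monotonicity. For $\mathcal M_2$ with finite $\alpha$, replace each of the two special entries by $M_\alpha(130,141)$, which does not change the mean. Every linkage involving $o$ is at least $140$. So $X$ and $Z$ are united while $o$ is still a singleton, which is failure.

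*Large exponents.* Let $\alpha>90$. Because $4^{-1/90}>0.98$, both families satisfy the following rule for $D\in\{120,130\}$:

$(*)$ If at least a quarter of the distances between two clusters are at least $D+10$, their linkage exceeds $D$.

The run continues in four phases.

*Phase 1.* Each anchor pair merges with one of its own probes, the *winner*, to form a *triple*. Indeed, such a merge has linkage at most $110$. A triple and its own losing probe have linkage above $120$ by $(*)$, and all other linkages are at least $120$. The winner is $p_t$ if comparison $t$ holds and $q_t$ if the reverse strict inequality holds. A tie is decided by priority.

*Phase 2.* The set $X$ and the losers merge into one cluster $U$, at linkage exactly $120$. No other merge intervenes. Linkages involving $Z$ or $o$ are at least $130$. Every point outside a triple is at distance at least $130$ from one of its three members, so $(*)$ applies to every merge involving a triple.

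*Phase 3.* The set $Z$ and the triples merge into one cluster $V$, at linkages at most $130$. Linkages involving $o$ are at least $140$, so we need only rule out a merge of $U$ with an intermediate cluster $V'$. At least half of $U$ lies in $X$, and at least two thirds of $V'$ consists of anchors and points of $Z$. All distances between these parts are at least $140$, except for $\xi_1\zeta$. If that pair occurs, it is one of at least four such pairs. So at least a quarter of the distances between $U$ and $V'$ are at least $140$, and $(*)$ applies.

*Phase 4.* The clusters $U$, $V$ and $\{o\}$ remain. Between $U$ and $V$, one distance is $141$ and the rest are at most $140$.

Suppose that some $p_t$ lost. Then the distances from $o$ to $U$ are at least $140$ and include $142$, and the same holds for $V$. In each case the proportion equal to $142$ is at least $1/(|U||V|)$. Both linkages to $o$ therefore exceed the linkage of $U$ and $V$, and the run fails. This proves part 2.

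Suppose instead that every $p_t$ won and that $\alpha\ge300\log n$. The linkage of $U$ and $o$ is $140$, and that of $V$ and $o$ is larger. The linkage of $U$ and $V$ is at least $141n^{-2/\alpha}\ge141e^{-1/150}>140$. So $o$ joins $U$, and the root split is the target. ∎

#### 5.1.3 Lower bound

**Theorem 5.3.** *There is an absolute constant $\tau_0$ such that, for all integers $L\ge2$ and $\tau\ge\tau_0$, there is an instance with $L$ metrics and $254L+255$ points that has the following properties.*

1. *Every distance between distinct points is a multiple of $1/(12\tau)$ in $[80,142]$. For fixed $L$, the distances are affine functions of $1/\tau$.*
2. *The utility equals $1$ on a nonempty open set of parameters.*
3. *Every parameter with utility at least $0.51$ satisfies $\exp_{L-1}(4\tau)\le\alpha<\infty$.*
4. *Every rational parameter with utility at least $0.51$ has bit length at least $\exp_{L-1}(\tau)$.*

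*Proof.* **Technical overview.** Two comparisons force $(1+s)^\alpha$ to lie just below $2$. Dividing $s$ by $1+x$ then opens a gap proportional to $x$. Fitting a second power into this gap makes $x$ exponential in another variable. A chain of such conditions makes $\alpha$ a tower. The first two comparisons also confine $s$ to an interval of length $e^{-\Omega(\alpha)}$, which turns the size of $\alpha$ into a number of digits.

**Proof details.** Let $k=L-2$, and define
$$x_i=\beta_{i+1}/100\quad(0\le i\le k),\qquad s=\frac{x_0}{12\tau},\qquad w=x_k .$$
For finite $\alpha>0$, put
$$g(x)=\Big(1+\frac{s}{1+x}\Big)^\alpha,\qquad \psi(x,z)=\Big(1+\frac{z-w}{1+x}\Big)^\alpha .$$
Then $g(x)+\psi(x,z)-2$ has the sign of
$$\Phi(x,z)=M_\alpha(1+x+s,\ 1+x+z-w)-(1+x).$$
Reading a single number $r$ as $M_\alpha(r,r)$, we impose the following $T=L+1$ comparisons:
$$M_\alpha(1+s,\,0.9)<1, \tag{A}$$
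$$M_\alpha(1+s,\,0.95)>1, \tag{B}$$
$$\Phi(x_0,0)>0, \tag{C}$$
$$\Phi(x_0+x_i,\ x_{i-1})<0\qquad(1\le i\le k). \tag{D}$$
All arguments of the means are affine in $\beta$, with values in $[0.9,1.1]$. Build the instance of Lemma 5.2. Number its points so that a tie in (A) is resolved in favor of the probe $q_t$, exchanging the numbers of the two probes if necessary. Property 1 is immediate.

*A slope estimate.* Suppose that $90<\alpha<\infty$ and that (A) and (B) hold weakly. Then
$$1.99<2-0.95^\alpha\le(1+s)^\alpha<2. \tag{2}$$
Since $1+\alpha s\le(1+s)^\alpha\le e^{\alpha s}$, we get $2/3<\alpha s<1$. For $0\le x\le0.01$ we have $1\le g(x)<2$, and therefore
$$-g'(x)=\frac{\alpha s\,g(x)}{(1+x)(1+x+s)}\in\Big[\frac12,\,2\Big]. \tag{3}$$
Write $\theta=\psi(x_0,0)$.

*Property 3.* Suppose that $u\ge0.51$. By Lemma 5.2, $\alpha>90$ and all comparisons hold weakly. If $\alpha=\infty$, then (A) forces $s=0$ and is tied. This contradicts Lemma 5.2 and our numbering, so $\alpha$ is finite.

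By (C), (2) and (3),
$$\theta\ge2-g(x_0)\ge x_0/2. \tag{4}$$
By (D), (3) and (4), for $1\le i\le k$,
$$\psi(x_0+x_i,x_{i-1})\le2-g(x_0+x_i)\le\theta+2x_i. \tag{5}$$
The middle expression is at most $1$, so $x_{i-1}\le w$. Consequently
$$\psi(x_0+x_i,x_{i-1})\ \ge\ \Big(1+\frac{x_{i-1}-w}{1+x_0}\Big)^\alpha\ \ge\ \theta\Big(1+\frac{x_{i-1}}{1+x_0}\Big)^\alpha\ \ge\ \theta e^{\alpha x_{i-1}/2}. \tag{6}$$
The second step uses $1+p-q\ge(1+p)(1-q)$ for $p,q\ge0$.

Put $y_i=\alpha x_i/2$, so that $y_0=6\tau\alpha s\ge4\tau$. Combining (4), (5) and (6), we find by induction that, for $\tau\ge2$,
$$y_i\ge\frac{y_0}{4}\big(e^{y_{i-1}}-1\big)\ge e^{y_{i-1}} .$$
Thus $y_k\ge\exp_k(4\tau)$. Finally, $w=x_k$ and (4) give
$$e^{-y_k}\ge\theta\ge x_0/2=y_0/\alpha\ge1/\alpha .$$
Hence $\alpha\ge e^{y_k}\ge\exp_{L-1}(4\tau)$.

*Property 4.* Suppose in addition that the parameter is rational with bit length $b$, and write $\alpha=p/q$. Since $\tau\le\alpha\le2^b$, the rational number $1+s$ has bit length $O(b)$. By (2),
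$$0<q\log2-p\log(1+s)\le2^b\cdot0.95^\alpha .$$
Fact 3.3 gives $\alpha\le C'b^2$ for an absolute constant $C'$. An induction on $L$ shows that $\exp_{L-1}(4\tau)\ge\exp_{L-1}(\tau)^4$. So $b\ge\exp_{L-1}(\tau)$ as soon as $e^{2\tau}\ge C'$.

*Property 2.* Fix $L$ and $\tau$, and let $\alpha\to\infty$. Choose $s$ so that $(1+s)^\alpha=2-0.92^\alpha$. Then (A) and (B) hold, and $\alpha x_0\to c_0:=12\tau\log2$. By (3), for large $\alpha$,
$$2-g(x_0)\le0.92^\alpha+2x_0<3x_0 .$$
If $k=0$, then $\theta\to e^{-c_0}>0$ while $x_0\to0$, so (C) holds.

If $k\ge1$, choose $w$ so that $\theta=3x_0$. Then (C) holds, $w=O(\log\alpha/\alpha)$ and $\alpha w\to\infty$. Define $c_i=7c_0e^{c_{i-1}}$, and set $x_i=c_i/\alpha$ for $0<i<k$. For large $\alpha$ we have $\alpha x_i\ge c_i$ for all $1\le i\le k$.

All the variables are $O(\log\alpha/\alpha)$, so $\alpha$ times a product of two of them tends to zero. Expanding logarithms gives $\psi(x_0+x_i,x_{i-1})=\theta e^{\alpha x_{i-1}+o(1)}$. Thus
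$$\alpha\,\psi(x_0+x_i,x_{i-1})\to3c_0e^{c_{i-1}},$$
whereas (3) gives
$$\alpha\big(2-g(x_0+x_i)\big)\ge\alpha x_i/2\ge3.5\,c_0e^{c_{i-1}} .$$
So (D) holds for large $\alpha$.

In both cases the $x_i$ are positive and tend to zero, so they define an interior point of $\Delta$. The comparisons are strict and persist in a neighborhood. Part 1 of Lemma 5.2 completes the proof. ∎

The instances of Theorem 5.3 form an algebraic family to which Theorem 5.1 applies. So the height $L-1$ cannot be improved in either theorem.

**Corollary 5.4.** *For each $L\ge2$ there is a distribution on instances of size $O(L^3)$, with integer distances bounded by an absolute constant, on which every rational parameter within $0.49$ of the optimal expected utility has at least $\exp_{L-1}(1)$ bits. No learner that prints such a parameter runs in elementary time.*

*Proof.* Fix an integer $\tau\ge\tau_0$, multiply all distances by $12\tau$, and take the point mass on the resulting instance. ∎

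**Remark 5.5.** Property 3 concerns the real number $\alpha$ itself. Floating point, minimal polynomials and arithmetic circuits shorten its description by only a bounded number of exponentials, so the corollary's conclusion about running time holds for them too. It does not apply to notations with nested exponentials, or to learners that output an algorithm outside the family. The tie-breaking convention is used only to exclude $\alpha=\infty$. There it is needed: if every tie favored $p_t$, complete linkage would succeed at $\beta=(0,\dots,0,1)$.

### 5.2 Data-driven graph-based semi-supervised learning

In this application of BNS, the edge weights are $\exp(-\delta_\beta/\sigma^2)$. Labels are predicted by thresholding the harmonic extension of the known labels at $1/2$. The boundaries are again Pfaffian, but no tower occurs.

**Proposition 5.6.** *Consider any finite list of instances with $n\ge2$ points and $L$ distance functions taking integer values in $[0,\tau]$, where $\tau\ge1$. Every list of predictions that occurs on a nonempty open set of parameters occurs at a rational $(\sigma,\beta)$ of bit length $(nL\tau)^{O(L)}$.*

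*Proof.* The substitution $t_i=e^{-\beta_i/\sigma^2}$ is a diffeomorphism from $(0,\infty)\times\operatorname{int}\Delta$ onto $(0,1)^L$, and it turns each edge weight into a monomial. By Cramer's rule, each prediction is determined by the sign of an integer polynomial in $t$. Its degree is at most $nL\tau$, and its coefficients have $O(n\log n)$ bits.

Fix the signs of the nonzero polynomials at a generic point of the open set, and add the inequalities $0<t_i<1$. Fact 3.4 gives a rational solution of bit length $(nL\tau)^{O(L)}$. Clearing denominators shows that all the inequalities hold there with slack at least $2^{-b}$, for some $b=(nL\tau)^{O(L)}$.

Near the corresponding parameter, $\sigma$, $1/\sigma$ and the derivatives of these polynomials with respect to $(\sigma,\beta)$ are all at most $2^{O(b)}$. So rounding $(\sigma,\beta)$ to $O(b)$ bits preserves the signs. ∎

Fact 3.4 likewise shows that $\log(n\tau)(2\alpha)^{O(L)}$ bits suffice for the linkage weights when the distances are integers at most $\tau$ and $\alpha$ is a fixed positive integer. Theorem 5.1 gives $\tau^{O(1)}$ bits when only $\alpha$ is tuned. The tower comes from tuning the two together.

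## 6 Conclusion and future directions

Polynomial sample complexity gives no elementary bound on the length of a learned hyperparameter. For power-mean linkage with $L$ metrics, the worst-case precision along algebraic families of bounded aspect ratio is a tower of height exactly $L-1$. A second family with the same pseudo-dimension bound in BNS needs only singly exponential precision.

Several questions remain. The first is to give an explicit upper bound for all integer instances, which appears to require quantitative transcendence estimates. A computable bound follows from decidability of the real exponential field, which Macintyre and Wilkie (1996) derive from Schanuel's conjecture. A proof of that conjecture has recently been reported (see arXiv:2612.19070, §3.1), but nothing here uses it. Second, for unbounded aspect ratio we only locate the height between $L-1$ and $2L+1$. Finally, our hard instances rely on exact relations among their distances. It would be useful to know whether a tower can occur for points in a Euclidean space of fixed dimension.
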